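# AVOPS: Annealed Volatility-penalized Offline Policy Search and the Oracle Complexity of Empirical Bernstein Pessimism

Claude

*Autonomous unpublished manuscript*

## 1 Notation Systems

- $\mathcal X$ is the context space and $\mathcal A$ is a set of $A$ actions.
- $\Pi$ is a class of at most $N$ policies $\pi(a|x)$, where $N\ge2$. A deterministic policy is also written as a map $f:\mathcal X\to\mathcal A$.
- The data are $n$ independent copies $(x_i,\Gamma_i)$ of a context $x$ and a *score vector* $\Gamma\in\mathbb R^{\mathcal A}$.
- In the *bounded model*, $\Gamma\in[0,1]^{\mathcal A}$. This is supervised cost-sensitive learning.
- In the *bandit model*, a known logging policy $\mu>0$ draws $a_i$ and receives $r_i\in[0,1]$. The score is $\Gamma_i(a)=r_i\mathbb 1\{a=a_i\}/\mu(a_i|x_i)$.
- $\mathbb E_\pi$ averages over $(x,\Gamma)$ and $a\sim\pi(\cdot|x)$. The value of $\pi$ is $J(\pi)=\mathbb E_\pi[\Gamma(a)]$.
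- $V(\pi)=\mathrm{Var}\big(\sum_a\pi(a|x)\Gamma(a)\big)$ is the *variance* of $\pi$.
- $\bar V(\pi)=\mathbb E_\pi[(\Gamma(a)-J(\pi))^2]$ is its *volatility*. We have $V\le\bar V$, with equality for deterministic policies.
- $W_\lambda(\pi)=\mathbb E_\pi\Big[\frac{(\Gamma(a)-J(\pi))^2}{1+\lambda(\Gamma(a)-J(\pi))}\Big]$ is the smoothed volatility at penalty factor $\lambda\in(0,1/4]$.
- $\delta\in(0,1)$ is the failure probability, and $L=\log(2N\lceil\log_2n\rceil/\delta)$.
- $t=n/L$ is the effective sample size, assumed to be at least $2$. The lower bounds use $u=n/\log N$.
- A *query* is a finitely supported function $c:\mathcal X\times\mathcal A\to\mathbb R$. We write $c(\pi)=\sum_{x,a}\pi(a|x)c(x,a)$.
- $K$ is the number of oracle calls and $\hat\pi$ is the learner's output.

## 2 Problem Details

We ask whether variance-sensitive pessimism can be reduced to ordinary classification, and how many classification problems the reduction needs. The algorithm builds on the auxiliary-variable method that STOPS [1] uses for risk-averse control.

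**Assumption 1.** (Scores) $\Gamma(a)\ge0$ for every $a$, and $J(\pi)\le1$ for every $\pi\in\Pi$.

Both models satisfy this assumption, and the importance weights need not be bounded. Doubly robust scores that are bounded below satisfy it after an affine change of scale. It implies that $W_\lambda$ is finite and at most $\frac43\bar V$.

**Assumption 2.** (Oracle Access) The learner knows $N$ and accesses $\Pi$ only through a cost-sensitive classification oracle. Given a query $c$, the oracle returns a maximizer of $c(\pi)$ over $\Pi$, which the learner can evaluate on every context. The learner may be adaptive, randomized and computationally unbounded, and it may output any policy.

We say that a learner has *inflation* $C$ if, with probability at least $1-\delta$,

$$
J(\pi)-J(\hat\pi)\le C\Big(\sqrt{V(\pi)/t}+1/t\Big)\qquad\text{for all }\pi\in\Pi. \tag{1}
$$

For constant $C$, this is the empirical Bernstein guarantee. Maurer and Pontil [2] obtain it in the bounded model by penalizing the sample standard deviation, and they ask for an efficient implementation. Swaminathan and Joachims [3] bring this nonconvex penalty to offline bandits and optimize it by local majorization. Duchi and Namkoong [4] give a tractable surrogate for convex losses.

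The closest work is that of Wang, Krishnamurthy and Slivkins [5]. They make pessimism oracle-efficient by replacing $V(\pi)$ with a larger *pseudo-loss*, which leaves open whether the oracle can deliver Eq. (1) itself. Implicit exploration [6] and logarithmic smoothing [7] give tighter replacements. For a deterministic policy and a tuned hyperparameter, these methods yield square-root bounds in the following quantities, where $r$ and $\mu$ are evaluated at the policy's action:

$$
V(\pi)\ \le\ \underbrace{\mathbb E_\pi[r^2/\mu]}_{[7]}\ \le\ \underbrace{\mathbb E_\pi[r/\mu]}_{[6]}\ \le\ \underbrace{\mathbb E_\pi[1/\mu]}_{[5]} .
$$

All three replacements are at least $J(\pi)^2$, so they can give the rate $t^{-1/2}$ where Eq. (1) gives $t^{-1}$. Ryu et al. [8] obtain a tuning-free variance bound for policy selection, by computing a confidence bound for every candidate.

We answer the question as follows. For deterministic classes, $\Theta(\log t)$ calls are necessary and sufficient. For stochastic classes, exponentially many calls do not suffice, and the oracle delivers the volatility in place of the variance.

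**Theorem 1.** (Upper Bound) Under Assumptions 1 and 2, each of the following holds for Algorithm 1 with probability at least $1-\delta$.

(a) Let $K=\lceil\log_2t\rceil$ and $\lambda_k=2^{k-K}/4$. For all $\pi\in\Pi$,

$$
J(\pi)-J(\hat\pi)\le\frac43\inf_{0<\lambda\le1/4}\Big(\lambda W_\lambda(\pi)+\frac8{\lambda t}\Big)\le9\sqrt{\frac{\bar V(\pi)}t}+\frac{43}t .
$$

(b) Let $1\le K\le\lceil\log_2t\rceil$, $\rho=t^{1/(4K-2)}$ and $\lambda_k=\rho^{2k-2}/(4\sqrt t)$. For all $\pi\in\Pi$ with $\bar V(\pi)\le1$,

$$
J(\pi)-J(\hat\pi)\le53\rho\Big(\sqrt{\bar V(\pi)/t}+1/t\Big).
$$

In the next three statements, $n$ exceeds an absolute constant and $N\ge n^{24}$.

**Theorem 2.** (Deterministic Classes) Put $w=u$ in the bounded model and $w=u^{2/3}$ in the bandit model. Let $H>K\ge1$ be integers with $\rho:=w^{1/(4H-2)}\ge2$. For every learner making at most $K$ calls, there is an instance with three actions and a deterministic class whose best policy $\pi^*$ satisfies

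$$
J(\pi^*)-J(\hat\pi)\ge\frac\rho{100}\Big(\sqrt{V(\pi^*)/u}+1/u\Big)
$$

with probability at least $1-K/H-1/n$.

**Corollary 1.** (Oracle Complexity) Consider deterministic classes and $\delta\in[1/n,1/3]$.

(a) In both models, $\lceil\log_2t\rceil$ calls achieve inflation $43$. A learner with $K\ge1$ calls and inflation $C\ge1$ must have $K\ge\frac{\log t}{12\log(200C)}$.

(b) In the bounded model, let $\delta=1/n$ and $t^{1/(4K+2)}\ge2$. The best inflation achievable with $K$ calls lies between $t^{1/(4K+2)}/200$ and $53\,t^{1/(4K-2)}$.

The two exponents in (b) differ by one oracle call. Taking $H=2$ in Theorem 2 shows that every single-call method has inflation $\Omega(t^{1/9})$ in the bandit model, however it tunes its regularizer from the data.

**Theorem 3.** (Stochastic Classes) Let $A$ be even with $2\le A\le u$. For every learner making at most $e^{n/4}$ calls, there is a bandit instance with uniform logging and a policy $\pi^*\in\Pi$ such that $V(\pi^*)\le1$ and, with probability at least $1-1/n$,

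$$
J(\pi^*)-J(\hat\pi)\ge\tfrac1{16}\sqrt{A/u}.
$$

Uniform logging gives $\bar V\le A$, so Theorem 1(a) matches Theorem 3 up to a constant when $\delta\ge1/n$. A learner that can enumerate $\Pi$ has regret $O(t^{-1/2})$ against the same $\pi^*$: apply Theorem 1 with the policies themselves as the actions. For $A$ of order $u$, every oracle-efficient learner instead has constant regret.

Some stochastic classes arise by passing a deterministic class through a known kernel, as in $\epsilon$-greedy or action smoothing. Absorbing the kernel into $\Gamma$ gives Eq. (1) for these classes, using the oracle of the deterministic class.

Our results concern the guarantee in Eq. (1), not exact maximization of the penalized objective of [2]. Like those of Hazan and Koren [9] for online learning, the lower bounds are unconditional and apply to black-box reductions.

## 3 Algorithm Details

Following [10, 11], STOPS introduces a scalar $y$ and optimizes the augmented reward $r-\lambda(r-y)^2$. For fixed $y$ the problem is risk-neutral, and the method alternates one policy update with one update of $y$. We use the augmented score

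$$
\tilde\Gamma^{\lambda,y}(a)=y+\frac1\lambda\log\big(1+\lambda(\Gamma(a)-y)\big),\qquad \lambda\in(0,\tfrac14],\quad y\in[0,1],
$$

and its empirical value

$$
\hat J^y_\lambda(\pi)=\frac1n\sum_{i=1}^n\sum_a\pi(a|x_i)\,\tilde\Gamma_i^{\lambda,y}(a).
$$

To second order, the augmented score is $\Gamma-\frac\lambda2(\Gamma-y)^2$, which is the STOPS reward. The logarithm protects against heavy tails. It is taken from betting confidence bounds [8, 12], and $y=0$ gives the smoothing of [7]. Since $\hat J^y_\lambda$ is linear in $\pi$, one oracle call maximizes it.

**Algorithm 1: AVOPS**

> **Input:** data, $t$, and penalty factors $0<\lambda_1\le\dots\le\lambda_K\le1/4$.
>
> **Initialization:** $y_1:=0$.
>
> **For** $k=1,\dots,K$:
>
> - **Step 1 (policy update):** $\pi_k:=\arg\max_{\pi\in\Pi}\hat J^{y_k}_{\lambda_k}(\pi)$.
> - **Step 2 ($y$ update):** $v_k:=\min\{1,\ \hat J^{y_k}_{\lambda_k}(\pi_k)-3/(\lambda_kt)\}$ and $y_{k+1}:=\max\{y_k,v_k\}$.
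>
> **Output:** $\hat\pi:=\pi_k$ for a $k$ that maximizes $v_k$.

Two further changes separate AVOPS from STOPS. The penalty factor grows during the run, and $y$ tracks the best certified value instead of the current mean.

Linearizing a variance with scalar parameters is also classical in combinatorial optimization [13, 14]. That approach suggests a two-dimensional grid over $(\lambda,y)$. Alternation removes the grid over $y$, which is how the algorithm meets the lower bound.

## 4 Theoretical Analysis Details

### 4.1 Overview

Figure 1 shows how the results depend on each other.

```
Lemma 1 ---> Lemma 2 ---> Theorem 1 --+
                                      +--> Corollary 1
Lemma 3 -+-> Lemma 4 ---> Theorem 2 --+
         |
         +-> Lemma 5 -+-> Theorem 3
             Lemma 6 -+
```

*Figure 1: Dependencies in the analysis.*

Lemma 1 controls the augmented objective for all $y$ at once, and Lemma 2 turns it into a recursion for the error in $y$.

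Both lower bounds hide one good policy among public decoys supplied by Lemma 3. For deterministic classes, the hidden policy has one of $H$ variance scales, and Lemma 4 shows that an arbitrary query tests at most one scale. For stochastic classes, Lemmas 5 and 6 show that a query almost never prefers the hidden policy to all decoys.

### 4.2 Proof of Theorem 1

**Lemma 1.** (Augmented Estimation Error) Fix $K\le\lceil\log_2n\rceil$ penalty factors in $(0,1/4]$. With probability at least $1-\delta$, every $\pi\in\Pi$ and every one of these factors $\lambda$ satisfy

$$
\hat J_\lambda^y(\pi)\le J(\pi)+\frac3{\lambda t}\qquad\text{for all }y\in[0,1], \tag{2}
$$

$$
\hat J_\lambda^y(\pi)\ge J(\pi)-\frac\lambda2(J(\pi)-y)^2-\lambda W_\lambda(\pi)-\frac1{\lambda t}\qquad\text{for all }y\in[0,J(\pi)]. \tag{3}
$$

The proof is in Section 4.5. For the rest of this subsection we work on the event of Lemma 1. Fix $\pi\in\Pi$ and write

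$$
\Delta_k=\max\{J(\pi)-y_k,0\},\qquad B_k=\lambda_kW_{\lambda_k}(\pi)+\frac4{\lambda_kt}.
$$

**Lemma 2.** (One-step Progress of $y$) We have $1\ge\Delta_1\ge\dots\ge\Delta_{K+1}\ge J(\pi)-J(\hat\pi)$, and

$$
\Delta_{k+1}\le\tfrac12\lambda_k\Delta_k^2+B_k. \tag{4}
$$

*Proof.* Eq. (2) gives $v_k\le J(\pi_k)$. Hence $y_{K+1}=\max\{0,v_1,\dots,v_K\}\le J(\hat\pi)$. Since $y_k$ is nondecreasing, the first claim follows.

If $y_k\ge J(\pi)$, then $\Delta_{k+1}=0$. Otherwise the optimality of $\pi_k$ and Eq. (3) give

$$
\hat J^{y_k}_{\lambda_k}(\pi_k)-\frac3{\lambda_kt}\ge J(\pi)-\tfrac12\lambda_k\Delta_k^2-B_k .
$$

The right side is at most $1$, so it is a lower bound on $v_k$ and therefore on $y_{k+1}$. ∎

The analysis in [1] controls the error in $y$ by assuming a convergence rate for the risk-neutral value. No such assumption is needed here, because Eq. (4) contracts that error.

*Proof of Theorem 1.* (a) For $z\ge-1$, the derivative of $\lambda z^2/(1+\lambda z)$ in $\lambda$ is nonnegative. Thus $\lambda W_\lambda$ is nondecreasing, and $B_{k-1}\le2B_k$.

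We claim that $\Delta_{k+1}\le\frac43B_k$. For $k=1$, this holds because $\lambda_1\le1/(2t)$ gives $B_1\ge1$. For $k\ge2$, Eq. (4) and induction give

$$
\Delta_{k+1}\le\tfrac18\Delta_k+B_k\le\tfrac18\cdot\tfrac43\cdot2B_k+B_k=\tfrac43B_k .
$$

For $\lambda\in[\lambda_1,1/4]$, choose $k$ with $\lambda/2<\lambda_k\le\lambda$. Then $B_k\le\lambda W_\lambda+8/(\lambda t)$. For $\lambda<\lambda_1$, the last expression exceeds $1$. This proves the first inequality.

For the second, use $W_\lambda\le\frac43\bar V$ and take $\lambda=\min\{1/4,\sqrt{6/(\bar Vt)}\}$. The bound becomes at most

$$
\frac43\Big(\frac{4\sqrt6}3+\frac8{\sqrt6}\Big)\sqrt{\frac{\bar V}t}+\frac{128}{3t}\le9\sqrt{\frac{\bar V}t}+\frac{43}t .
$$

(b) Let $h_k=\rho^{2-2k}$, so that $\lambda_k=1/(4h_k\sqrt t)$ and $\lambda_K=1/(4\rho)\le1/4$. Put $\sigma=\max\{\bar V^{1/2},t^{-1/2}\}$, which lies in $[\rho^{1-2K},1]$. Some $k\le K$ then satisfies $h_k/\rho\le\sigma\le\rho h_k$.

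The first iteration gives

$$
\Delta_2\le\frac{1/2+4/3}{4\sqrt t}+\frac{16}{\sqrt t}\le\frac{17}{\sqrt t}.
$$

If $k=1$, this is at most $17\rho\sigma/\sqrt t$. If $k\ge2$, then $\Delta_k\le17\sigma$, and Eq. (4) gives

$$
\Delta_{k+1}\le\frac{(289/2+4/3)\sigma^2}{4h_k\sqrt t}+\frac{16h_k}{\sqrt t}\le\frac{53\rho\sigma}{\sqrt t}.
$$

Finally, $\sigma/\sqrt t\le\sqrt{\bar V/t}+1/t$. ∎

### 4.3 Proof of Theorem 2

We begin with tools shared by both lower bounds. Contexts are uniform on a set of size $m=n^4$. The hypotheses of either theorem imply $u\ge1$, so $N\le e^n$.

**Lemma 3.** (Halfspace Net) Let $\nu$ be a distribution on deterministic policies. There is a set of at most $3(mA)^2\sqrt N$ deterministic policies that meets every set of $\nu$-measure at least $N^{-1/2}$ having the form $\{f:c(f)>\tau\}$ or $\{f:c(f)\ge\tau\}$.

We call this set a *net for $\nu$*. The lemma is a crude form of the $\epsilon$-net theorem [15], and Section 4.6 contains a proof.

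We use two standard inequalities. By Cauchy–Schwarz, any distribution $P\ll\nu$ and event $E$ satisfy

$$
P(E)^2\le\nu(E)\,\mathbb E_\nu\big[(dP/d\nu)^2\big]. \tag{5}
$$

By Hoeffding's inequality, at most $m$ independent variables $Y_x\in[-1,1]$ satisfy

$$
\Pr\Big(\frac1m\sum_x(Y_x-\mathbb EY_x)>\frac1{8n}\Big)\le e^{-n^2/128}. \tag{6}
$$

**The reference run.** Each hard class is $\Pi_0\cup\{\pi^*\}$, where $\Pi_0$ is fixed and $|\Pi_0|\le N/2$. A query *exposes* $\pi^*$ if $c(\pi^*)>\max_{f\in\Pi_0}c(f)$. In that case the oracle returns $\pi^*$. Otherwise it returns the first maximizer in a fixed ordering of $\Pi_0$.

The *reference run* executes the learner on the true data with the oracle for $\Pi_0$ alone. If none of its queries exposes $\pi^*$, it coincides with the true run. Let $\mathcal I$ denote the data together with the learner's random bits. Given $\mathcal I$, all queries and the output of the reference run are fixed.

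**The environment.** Let $\mathcal A=\{-1,0,1\}$ and draw independent uniform signs $s_x$. Action $a$ has reward $(1+as_x)/2$ at context $x$. Therefore

$$
J(\pi)=\frac12+\frac12R(\pi),\qquad R(\pi)=\frac1m\sum_xs_x\sum_aa\,\pi(a|x).
$$

In the bounded model, $\Gamma$ is the reward vector. In the bandit model, let $\omega=w/(2u)$, $\mu(\pm1|x)=\omega/2$ and $\mu(0|x)=1-\omega$.

Let $S$ be the set of contexts whose sign the data reveal. Given $\mathcal I$, the signs outside $S$ are independent and uniform. In the bounded model, $|S|\le n=w\log N$. In the bandit model, $|S|$ is at most a binomial variable with mean $\frac12w\log N$. Since $w\ge64$, a Chernoff bound gives $|S|\le w\log N$ with probability at least $1-1/N$.

**The candidates.** For $j=1,\dots,H$, set

$$
p_j=\tfrac12\rho^{-4(j-1)},\qquad\alpha_j=\frac\rho8\sqrt{p_j/w}.
$$

We have $\sum_jp_j\le1$. Since $p_H=\rho^2/(2w)$ and $w\le n/\log N$, we also have

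$$
p_j\ge2/w,\qquad 1/n\le\alpha_j\le p_j. \tag{7}
$$

Draw deterministic policies $f_1,\dots,f_H$ jointly, and independently across contexts. At context $x$:

- with probability $(p_j+\alpha_j)/2$, policy $f_j$ plays $s_x$ and the others play $0$;
- with probability $(p_j-\alpha_j)/2$, policy $f_j$ plays $-s_x$ and the others play $0$;
- with the remaining probability, all policies play $0$.

The candidates thus have disjoint supports. The hidden policy is $\pi^*=f_{j^*}$ for an independent uniform index $j^*$.

**The decoys.** Let $D=\lceil\rho^2\rceil$. Let $\nu_q$ be the distribution under which each $f(x)$ independently equals $0$ with probability $1-q$ and each sign with probability $q/2$. The class $\Pi_0$ consists of the zero policy and, for each pair $i<j$, a net for $\nu_q$ with $q=p_j+p_i/D$. Since $H\le\log_2n$, its size is at most $1+27H^2n^8\sqrt N\le N/2$.

The next lemma is the main step. A sparse candidate joined with a small random piece of a dense candidate looks like a decoy, so a query cannot favor both candidates over all decoys.

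**Lemma 4.** (One Scale per Query) Condition on any $\mathcal I$ with $|S|\le w\log N$. For every fixed query $c$ and every $i<j$,

$$
\Pr(c\text{ exposes both }f_i\text{ and }f_j\mid\mathcal I)\le DN^{-3/16}.
$$

*Proof.* Subtracting $c(x,0)$ from $c(x,\cdot)$ shifts the score of every policy equally. We may therefore assume $c(x,0)=0$. Let $\tau=\max_{f\in\Pi_0}c(f)$. The zero policy gives $\tau\ge0$.

Color the contexts independently and uniformly with $D$ colors. Let $f_i^{(d)}$ agree with $f_i$ on color $d$ and be zero elsewhere. Because the supports are disjoint, $g_d=f_j+f_i^{(d)}$ is a policy, and

$$
c(g_d)=c(f_j)+c(f_i^{(d)}),\qquad\sum_{d=1}^Dc(f_i^{(d)})=c(f_i).
$$

Suppose both candidates are exposed. Then $c(f_i)>0$, so some color has $c(f_i^{(d)})>0$. For that color, $c(g_d)>\tau$. By a union bound, it suffices to show $\Pr(c(g_d)>\tau\mid\mathcal I)\le N^{-3/16}$ for each fixed $d$.

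Put $q=p_j+p_i/D$ and $\alpha=\alpha_j+\alpha_i/D$. The conditional law $P$ of $g_d$ is a product over contexts. Outside $S$, its marginals equal those of $\nu_q$. On $S$, it plays $\pm s_x$ with probability $(q\pm\alpha)/2$. Hence

$$
\mathbb E_{\nu_q}\big[(dP/d\nu_q)^2\big]=(1+\alpha^2/q)^{|S|}.
$$

We have $q\ge p_i/(2\rho^2)$ and $\alpha\le2\alpha_i/\rho^2=\sqrt{p_i/w}/(4\rho)$. Thus $\alpha^2/q\le1/(8w)$, and the second moment is at most $N^{1/8}$.

The set $\{f:c(f)>\tau\}$ misses the net for $\nu_q$, so its $\nu_q$-measure is below $N^{-1/2}$. By Eq. (5), its $P$-measure is at most $N^{-3/16}$. ∎

*Proof of Theorem 2.* Apply Lemma 4 to all queries of the reference run and all pairs $i<j$. For large $n$, the total error is at most $KH^2DN^{-3/16}\le n^{-2}$. Apply Eq. (6) to the candidates and the decoys. Conditionally on $\mathcal I$, apply it also to the reference output $\hat\pi_0$ on the unsampled contexts. The sampled contexts contribute at most $n/m$ to $R(\hat\pi_0)$.

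With probability at least $1-1/n$, all of the following then hold:

1. Each reference query exposes at most one candidate.
2. For every $j$, we have $R(f_j)\ge\alpha_j-\frac1{8n}$, and $f_j$ is nonzero on at most a $\frac98p_j$ fraction of the contexts.
3. Every $f\in\Pi_0$ has $R(f)\le\frac1{8n}$, and $R(\hat\pi_0)\le\frac1{4n}$.

This event is independent of $j^*$, and on it at most $K$ candidates are ever exposed. So with probability at least $1-K/H-1/n$, the event holds and $\hat\pi=\hat\pi_0$. Write $j=j^*$. By Eq. (7), $f_j$ is then the best policy in the class, and

$$
J(f_j)-J(\hat\pi)\ge\frac12\Big(\alpha_j-\frac3{8n}\Big)\ge\frac{\alpha_j}4=\frac\rho{32}\sqrt{p_j/w}. \tag{8}
$$

It remains to bound $V(f_j)\le\mathbb E[(\Gamma(f_j(x))-\frac12)^2]$. In the bounded model, this is at most $\frac9{32}p_j$.

In the bandit model, a context with $f_j(x)=0$ contributes $\frac\omega{4(1-\omega)}\le\frac\omega2$, and any other context contributes at most $2/\omega$. Since $p_j\ge2/w=8\omega^2$,

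$$
V(f_j)\le\frac\omega2+\frac{9p_j}{4\omega}\le\frac{37p_j}{16\omega}.
$$

In both models, $V(f_j)/u\le5p_j/w$. Eq. (7) also gives $1/u\le1/w\le\sqrt{p_j/(2w)}$. Therefore

$$
\sqrt{V(f_j)/u}+1/u\le3\sqrt{p_j/w}.
$$

Together with Eq. (8), this proves the stated inequality for a random instance. By averaging, some fixed instance attains at least the same probability. ∎

*Proof of Corollary 1.* The upper bounds are Theorem 1 with $\bar V=V$. For the lower bounds, $\delta\ge1/n$ implies $u/2\le t\le u$. The right side in Theorem 2 is thus at least $\frac\rho{200}(\sqrt{V(\pi^*)/t}+1/t)$.

For (a), take $H=2K$, so that $\rho\ge t^{1/(12K)}$. Either $\rho<2$, or Theorem 2 applies with probability $\frac12-\frac1n>\delta$. In both cases $\rho\le200C$.

For (b), take $H=K+1$. Then $\rho\ge t^{1/(4K+2)}$, and the probability $\frac1{K+1}-\frac1n$ exceeds $\frac1n$. ∎

### 4.4 Proof of Theorem 3

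Write the actions as pairs $(b,\xi)$ with $b\in\{1,\dots,A/2\}$ and $\xi=\pm1$. Draw independent uniform signs $s_{x,b}$, and give action $(b,\xi)$ the reward $(1+\xi s_{x,b})/2$ at context $x$. Set $\epsilon=\frac14\sqrt{A/u}\le\frac14$. For an array $z$ with $\|z\|_\infty\le1$, define

$$
\pi_z\big((b,\xi)\,|\,x\big)=\frac{1+\epsilon\,\xi\,z_{x,b}}A .
$$

The hidden policy is $\pi^*=\pi_s$, whose value is $(1+\epsilon)/2$. Its importance-weighted reward lies in $[0,5/4]$, so $V(\pi^*)\le1$. Let $\Pi_0$ be a net for the uniform distribution $\nu$ on deterministic policies. Its size is at most $3n^{10}\sqrt N\le N/2$.

**Lemma 5.** (Convex Hull of the Net) If $\|z\|_\infty\le1$ and $\|z\|_2^2\le2n$, then $c(\pi_z)\le\max_{f\in\Pi_0}c(f)$ for every query $c$.

This is a multi-action analogue of a known fact: a random sign polytope contains a suitably scaled intersection of a cube and a ball [16].

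*Proof.* Let $P$ draw $f(x)\sim\pi_z(\cdot|x)$ independently across contexts. Then $Z=c(f)-c(\pi_z)$ is a sum of independent centered variables $Z_x$.

Each action has probability at least $1/(2A)$, so $Z_x^2\le2A\,\mathbb EZ_x^2$. Hence $\mathbb EZ_x^4\le2A(\mathbb EZ_x^2)^2$. Expanding the fourth power and using $2A\ge3$ gives $\mathbb EZ^4\le2A(\mathbb EZ^2)^2$.

Since $\mathbb EZ=0$, the inequalities of Hölder and Cauchy–Schwarz give

$$
(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4,\qquad(\mathbb E|Z|)^2=4(\mathbb EZ_+)^2\le4\,\mathbb EZ^2\,P(Z>0).
$$

It follows that $P(Z\ge0)\ge1/(8A)$. This also holds when $Z$ is identically zero.

Next,

$$
\mathbb E_\nu\big[(dP/d\nu)^2\big]=\prod_x\Big(1+\frac{2\epsilon^2}A\sum_bz_{x,b}^2\Big)\le e^{4n\epsilon^2/A}=N^{1/4}.
$$

By Eq. (5), the set $\{f:c(f)\ge c(\pi_z)\}$ has $\nu$-measure at least $(8A)^{-2}N^{-1/4}\ge N^{-1/2}$. It therefore meets $\Pi_0$. ∎

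**Lemma 6.** [17] (Unseen Signs) For a fixed vector $d$ and a vector $s$ of independent uniform signs,

$$
\Pr\Big(\langle d,s\rangle>\max\{\langle d,z\rangle:\|z\|_\infty\le1,\ \|z\|_2\le\sqrt n\}\Big)\le e^{-n/2}.
$$

*Proof.* By norm duality, the maximum equals $\|d'\|_1+\sqrt n\|d''\|_2$ for some decomposition $d=d'+d''$. We always have $\langle d',s\rangle\le\|d'\|_1$. Hoeffding's inequality gives $\Pr(\langle d'',s\rangle>\sqrt n\|d''\|_2)\le e^{-n/2}$. ∎

*Proof of Theorem 3.* The data reveal $s_{x,b}$ on a set $S$ of at most $n$ pairs. Condition on $\mathcal I$ and fix a query $c$ of the reference run. The map $z\mapsto c(\pi_z)$ is affine. Let $d$ be its gradient.

Apply Lemma 6 to the coordinates outside $S$, and extend the maximizer by setting $z=s$ on $S$. This array satisfies $\|z\|_\infty\le1$ and $\|z\|_2^2\le2n$. With probability at least $1-e^{-n/2}$, Lemma 5 then gives

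$$
c(\pi_s)\le c(\pi_z)\le\max_{f\in\Pi_0}c(f).
$$

By a union bound over the $e^{n/4}$ queries, the true run equals the reference run with probability at least $1-e^{-n/4}$.

The reference output $\hat\pi_0$ satisfies

$$
J(\hat\pi_0)-\frac12=\frac1{2m}\sum_x\sum_{b,\xi}\xi\,s_{x,b}\,\hat\pi_0\big((b,\xi)|x\big).
$$

Each inner sum lies in $[-1,1]$. Given $\mathcal I$, the inner sums at unsampled contexts are independent and centered. By Eq. (6), $J(\hat\pi_0)\le\frac12+\frac1{8n}$ except with probability $e^{-n^2/128}$.

Since $\epsilon\ge1/n$, the regret is at least $\epsilon/2-\epsilon/8\ge\frac1{16}\sqrt{A/u}$. The two failure probabilities sum to less than $1/n$, and averaging over $s$ gives a fixed instance. ∎

### 4.5 Proof of Lemma 1

*Proof.* Fix $\pi$ and let $z_i(a)=\Gamma_i(a)-J(\pi)\ge-1$. For $\kappa\in[0,1/3]$, define

$$
F(\kappa)=\frac1n\sum_{i=1}^nF_i(\kappa),\qquad F_i(\kappa)=\sum_a\pi(a|x_i)\log\big(1+\kappa z_i(a)\big).
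$$

Apply Jensen's inequality over $a$, together with the identity $\frac1{1+v}=1-v+\frac{v^2}{1+v}$. This gives

$$
\mathbb E\,e^{F_i(\kappa)}\le1,\qquad\mathbb E\,e^{-F_i(\lambda)}\le1+\lambda^2W_\lambda(\pi).
$$

By independence and Markov's inequality, each of the bounds

$$
F(\lambda/2)\le\frac1t,\qquad F(\lambda)\ge-\lambda^2W_\lambda(\pi)-\frac1t \tag{9}
$$

fails with probability at most $e^{-L}$. A union bound over policies and penalty factors costs at most $2NKe^{-L}\le\delta$.

We now derive the statements for all $y$ from Eq. (9). Put $\Delta=J(\pi)-y\in[-1,1]$ and $\kappa=\lambda/(1+\lambda\Delta)$, so that $\kappa\in[\frac45\lambda,\frac43\lambda]$. The factorization

$$
1+\lambda(\Gamma_i(a)-y)=(1+\lambda\Delta)\big(1+\kappa z_i(a)\big)
$$

gives

$$
\hat J_\lambda^y(\pi)=y+\frac{\log(1+\lambda\Delta)}\lambda+\frac{F(\kappa)}\lambda .
$$

The function $F$ is concave and $F(0)=0$, so $F(\kappa)/\kappa$ is nonincreasing. Therefore $F(\kappa)\le\frac{2\kappa}\lambda F(\lambda/2)\le3/t$. Together with $\log(1+\lambda\Delta)\le\lambda\Delta$, this proves Eq. (2).

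If $\Delta\ge0$, then $\kappa\le\lambda$, and

$$
F(\kappa)\ge\frac\kappa\lambda F(\lambda)\ge-\lambda^2W_\lambda(\pi)-\frac1t .
$$

Together with $\log(1+\lambda\Delta)\ge\lambda\Delta-\lambda^2\Delta^2/2$, this proves Eq. (3). ∎

### 4.6 Proof of Lemma 3

*Proof.* Identify each deterministic policy with its indicator vector in $\mathbb R^{mA}$. The sets in the lemma are traces of halfspaces on these $A^m$ points. On a finite set, open and closed halfspaces have the same traces.

Halfspaces have VC dimension $mA+1$. By the Sauer–Shelah lemma, there are at most $(A^m+1)^{mA+1}\le e^{2(mA)^2}$ traces.

Draw $\lfloor3(mA)^2\sqrt N\rfloor$ independent policies from $\nu$. A fixed trace of measure at least $N^{-1/2}$ is missed with probability less than $e^{-2(mA)^2}$. By a union bound, some draw meets all such traces. ∎
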